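# Information Bottleneck Meets Its Statistical and Computational Limits in Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja et al. (2021) showed that accurate linear classifiers of least entropy ignore spurious features, and so tolerate arbitrary shifts in them. Their guarantee assumes infinite data, and their algorithm replaces entropy with variance. Does the guarantee survive a finite sample? Can a tighter surrogate recover what variance gives up? We answer both questions in their model.

Let $d$ be the dimension and $H$ the entropy of the invariant score. A finite sample can force the spurious weights to be *exactly* zero. At fixed accuracy, generalizing under unbounded shifts takes $\tilde\Theta(d+\sqrt{de^H})$ samples when the spurious noise is continuous. It takes $\tilde\Theta(de^{2H})$ samples when the noise may be discrete and $e^H\le d$.

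The second answer is negative if learning with errors is hard. We construct problems with one spurious feature on which, from $n$ samples, the entropy bottleneck tolerates every shift and the variance bottleneck tolerates shifts of size $c\sqrt n$. Every polynomial-time learner falls to near chance level at size $C\sqrt n$.

## 1 Introduction

A classifier that uses a spurious feature, such as the background of an image, can fail out of distribution (OOD). Invariant risk minimization (IRM; Arjovsky et al., 2019) tries to prevent this by comparing training environments. Ahuja et al. (2021) observed that the comparison can be uninformative when the invariant features determine the label. They added an information bottleneck (IB): among accurate classifiers, choose the one whose score has the least entropy. When the spurious features are a noisy linear function of the invariant ones, the resulting methods, IB-ERM and IB-IRM, give them weight zero.

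Two gaps separate this guarantee from a learning algorithm. First, it concerns the population. Consistency does not carry it over to samples, because any nonzero spurious weight is fatal under an unbounded shift. Second, entropy is difficult to optimize, so the authors minimize variance. They leave open what tighter approximations of entropy would achieve in high dimensions.

**Our contributions.** We prove finite-sample guarantees under unbounded spurious shifts, together with lower bounds for all learners. The sample size is governed by the entropy of the invariant score. Each additional bit multiplies the cost by $\sqrt2$ for continuous noise and by $4$ for discrete noise. We then show that, in the worst case, efficient methods cannot obtain this advantage. On an explicit family where the original IB-ERM is perfect, no polynomial-time learner tolerates shifts more than a constant factor larger than variance does. Table 1 lists the results.

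| Spurious noise | Learner | Samples sufficient | Samples necessary |
|---|---|---|---|
| Continuous | Unrestricted | $\tilde O(d+\sqrt{de^H})$ | $\Omega(d+\sqrt{de^H})$ [Thm 1] |
| Any non-degenerate | Unrestricted | $\tilde O(de^{2H}+e^{3H})$ | $\Omega(de^{2H})$ [Thm 2] |
| One random sign, $e^H\le d$ | Polynomial time | – | No polynomial suffices, under Assumption 4 [Thm 3] |

*Table 1: Generalization under unbounded spurious shifts, with accuracy, label noise and non-degeneracy fixed. The first two lower bounds take half of the features to be spurious.*

## 2 OOD generalization and the bottleneck: background & assumptions

**Background.** We use the structural equation model (SEM) with fully informative invariant features from Theorems 4 and 8 of Ahuja et al. (2021), writing labels as $\pm1$. The learner sees $n$ independent samples from one training environment. Environments with a common noise law can be pooled into one.

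**Assumption 1. Linear classification SEM.** The invariant features $Z\in\mathbb R^m$ and the noise $W\in\mathbb R^o$ are independent and bounded, $\mathbb EW=0$, and
$$Y^*\leftarrow\mathsf{sgn}(w^*\cdot Z),\qquad Z_{\mathsf{spu}}\leftarrow AZ+W,\qquad X\leftarrow S(Z,Z_{\mathsf{spu}}).$$
Here $S$ is an invertible $d\times d$ matrix, $d=m+o$, and $|w^*\cdot Z|$ is bounded away from zero. The label $Y$ is $Y^*$ flipped independently with probability $q<1/2$.

**Assumption 2. Low-entropy invariant score.** The score $T^*=w^*\cdot Z$ is discrete, with Shannon entropy $\mathsf H(T^*)\le H$ nats, where $H\ge1$.

**Assumption 3. Non-degenerate noise.** For some $\kappa>0$, $\mathbb P(s\cdot W=t)\le1-\kappa$ for all $s\ne0$ and all $t$.

Assumption 2 restricts only one direction of $Z$. Assumption 3 quantifies the requirement that $W$ not lie in a hyperplane.

Every linear score can be written as $v\cdot X=u\cdot Z+s\cdot W$, and $v\mapsto(u,s)$ is a linear bijection. We call $s$ the *spurious weight*. We write $v^+$ for the vector corresponding to $(u,0)$, and $v^*$ for the one corresponding to $(w^*,0)$.

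**OOD error.** For a classifier $f$ and a radius $\rho\in[0,\infty]$, define
$$\mathsf{Err}_\rho(f)=\mathbb P\Big(\exists\,\Delta\in\mathbb R^o,\ \|\Delta\|\le\rho:\ f\big(S(Z,Z_{\mathsf{spu}}+\Delta)\big)\ne Y^*\Big).$$
If the test law of $Z$ has density at most $r$ with respect to its training law, the test risk is at most $q+r\,\mathsf{Err}_\infty(f)$, whatever the spurious features do. If $Z$ has finite support and $\mathsf{Err}_\infty(f)=0$, then $f$ solves the min-max problem of Ahuja et al. under invariant support overlap.

Fix $\varepsilon<1/2$ and put $\eta=(1-2q)^2\varepsilon$. A learner *succeeds* on a class of SEMs if, on each member, its output has $\mathsf{Err}_\infty\le\varepsilon$ with probability at least $0.9$. It may be randomized, may output nonlinear classifiers, and may know $m,o,H,\kappa,q,\varepsilon$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polynomial in $H$ and $\log(d/\kappa\eta)$.

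## 3 Finite-sample OOD generalization theory for the entropy bottleneck

**A two-dimensional example.** Let $X=(Z+\theta W,W)$ with $\theta$ unknown. Only multiples of $(1,-\theta)$ ignore $W$, so the learner must find $\theta$ exactly. Least squares misses it by an amount of order $n^{-1/2}$.

Suppose $Z$ takes $N$ values and $W$ is continuous. After about $\sqrt N$ samples, the correct direction produces more tied scores than any other direction can, and entropy detects this.

Discrete noise is harder. If $Z$ is spread smoothly over $N$ integers and $W=\pm1$, then $\theta+1$ produces almost as many ties as $\theta$. Separating the two takes about $N^2$ samples. We now show that both heuristics describe the general model.

For continuous noise we bound the number of distinct scores, a crude form of entropy:
$$\min_v\ \#\{i:\mathsf{sgn}(v\cdot X_i)\ne Y_i\}\quad\text{s.t.}\quad \big|\{v\cdot X_1,\dots,v\cdot X_n\}\big|\le n-d.\tag{1}$$

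**Theorem 1. Continuous spurious noise.** Consider the SEMs that satisfy Assumptions 1 and 2 and in which $W$ has a density.

- **Sufficiency:** If $n\ge CH(d+\sqrt{de^H})$ and $n/\log n\ge Cd/\eta$, then with probability at least $0.9$ every solution of (1) has spurious weight zero and $\mathsf{Err}_\infty\le\varepsilon$.
- **Necessity:** Every learner that succeeds needs $n\ge c(o+\sqrt{oe^H})$.

**Significance of Theorem 1.** Letting $H$ grow shows that no sample size works throughout the model of Ahuja et al. Thus some restriction such as Assumption 2 is needed. Under it, the entropy constraint is optimal up to logarithms when $o\ge d/2$ and $\eta$ is fixed.

For general noise we must compare entropies accurately, so we limit the influence of rare values. Set $K=\lceil e^{H+3}\rceil$ and $L=\log K$. For a real random variable $T$ with atom masses $p(t)$, define the *clipped entropy*
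$$\mathsf H_K(T)=\mathbb E\min\Big\{\log\frac1{p(T)},L\Big\}+\sum_t\Big(p(t)-\frac1K\Big)_+.$$
Let $\hat{\mathsf H}_K(v)$ be its value on the empirical law of $v\cdot X$. Let $\hat R(v)$ be the minimum of $\frac1n\sum_i(Y_i-g(v\cdot X_i))^2$ over nondecreasing $g:\mathbb R\to[-1,1]$. We solve
$$\min_v\ \hat R(v)+\nu\hat{\mathsf H}_K(v),\qquad \nu=\frac{\eta}{4L},\tag{2}$$
and predict with $\mathsf{sgn}\,g(v\cdot x)$ for a minimizing pair $(v,g)$. This is a linear classifier with a threshold.

**Theorem 2. General spurious noise.** Consider the SEMs that satisfy Assumptions 1–3, and put $M=e^{2H}/(\kappa\eta)$.

- **Sufficiency:** There is $n_0=\tilde O(dM+M^{3/2})$ such that, for $n\ge n_0$, with probability at least $0.9$ every solution of (2) has spurious weight zero and $\mathsf{Err}_\infty\le\varepsilon$.
- **Necessity:** If $H\ge C$ and $\kappa\le c$, every learner that succeeds needs $n\ge c\,oe^{2H}/\kappa$.

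Proofs are in the Appendix. For sufficiency, we show that deleting a nonzero spurious weight lowers the clipped entropy by about $\kappa e^{-2H}$, however small the weight is. The variance of this improvement is controlled by its mean, so the sample size scales with the inverse of the gap and not its inverse square. For necessity, an expander code over the integers supplies exponentially many spurious weights that all blur the score very little.

**Significance of Theorem 2.** The bounds do not depend on the margin, on $S$, or on the scale of the noise. For fixed $\eta$ and $o\ge d/2$, they agree up to logarithms in $d$, $H$ and $\kappa$ whenever $d\ge\sqrt M$.

## 4 Information bottleneck meets computational hardness

**Why not a tighter surrogate?** The original IB-ERM, applied to a sample with $q=0$, is
$$\min_v\ \hat{\mathsf H}(v\cdot X)\quad\text{s.t.}\quad\mathsf{sgn}(v\cdot X_i)=Y_i\ \text{ for all }i,\tag{3}$$
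where $\hat{\mathsf H}$ is the empirical Shannon entropy. Its variance surrogate with square loss is
$$\min_v\ \frac1n\sum_i(Y_i-v\cdot X_i)^2+\gamma\,\widehat{\mathsf{Var}}(v\cdot X),\qquad\gamma\ge0.\tag{4}$$
One might hope for a tractable objective whose performance lies between the two. We rule this out under a standard assumption.

Let $Q=k^{\Theta(\log k)}$ be prime. Let $\chi$ be the law on $\{-k,\dots,k\}$ with mass proportional to $e^{-x^2/(8k)}$.

**Assumption 4. Learning with errors (LWE).** Draw $\zeta\sim\chi^k$, and independently draw polynomially many $a_i$ uniform in $\mathbb Z_Q^k$ and $e_i\sim\chi$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the pairs $(a_i,\zeta\cdot a_i+e_i\bmod Q)$ from uniform pairs.

This is the usual short-secret form of LWE (Regev, 2009; Applebaum et al., 2009), with a quasi-polynomial modulus.

**Theorem 3. Entropy vs. variance vs. every efficient learner.** For each $k$ there is a family $\mathcal P_k$ of finitely supported SEMs in dimension $d=k^6$ with the following properties for all large $k$. Its members satisfy Assumptions 1–3 with $o=1$, $q=0$, $W$ uniform on $\{\pm1\}$, and $H=\log d$.

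- **Entropy:** On every member, if $n\ge d^3$, then with probability at least $0.9$ every solution of (3) has $\mathsf{Err}_\infty=0$.
- **Variance:** On every member, if $n\ge d^3$, then with probability at least $0.9$ the solution of (4) has $\mathsf{Err}_{c\sqrt n}=0$.
- **Every efficient learner:** Suppose Assumption 4 holds. Fix a polynomial $n=n(d)$ and a polynomial-time learner whose output $\hat f$ can be evaluated in polynomial time. For all large $k$, some member has $\mathbb E\,\mathsf{Err}_{C\sqrt n}(\hat f)\ge0.49$.

The construction gives the learner one invariant coordinate that separates the classes with a wide margin but looks smooth. A secret combination of the other invariant coordinates turns it into a score with few values. With that score, the spurious contribution can be cancelled exactly. Without it, the contribution can only be estimated by averaging.

**Significance of Theorem 3 and remarks.** On $\mathcal P_k$, entropy is unboundedly better than variance, yet variance is optimal among efficient methods up to a constant factor. The lower bound covers every polynomial-time entropy surrogate, architecture and invariance penalty. It holds although an invariant halfspace exists and least squares has zero in-distribution error. The shift that causes failure is simple: it adds a multiple of the label to the spurious feature.

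## 5 Extensions, limitations, and future work

**Extension to other spurious mechanisms.** The sufficiency proof of Theorem 1 needs only Assumption 2, label flips independent of $Z$, and a density for $Z_{\mathsf{spu}}$ given $Z$. It therefore covers nonlinear and environment-dependent mechanisms, as well as spurious features that depend on the noisy label.

**On the remaining gaps.** Theorem 2 leaves a gap between $de^{2H}$ and $e^{3H}$ when $e^H>d$. We do not claim optimal dependence on $\varepsilon$. Our positive results for entropy require an exactly discrete score, and approximately discrete scores remain to be studied. Theorem 3 is a conditional worst-case result that uses discrete noise. It does not exclude gains from better surrogates on particular datasets.

## 6 Conclusion

The entropy bottleneck can remove spurious features exactly from finite data, at a cost exponential in the entropy of the invariant score. In high dimensions, no learner improves the exponents. Replacing entropy with variance gives up exact removal, and under LWE no efficient method can restore it in general.

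## A Appendix

**Organization.** Section A.1 contains two shared lemmas. Sections A.2–A.4 prove Theorems 1–3, and auxiliary symbols are local to each section. Section A.5 discusses related works.

### A.1 Notations and preliminary lemmas

We write $\hat{\mathbb E}$ for the sample mean. An arrangement of $r$ hyperplanes in $\mathbb R^d$ has at most $(2r+1)^d$ faces. Hence linear scores induce at most $(2n)^{2d}$ orderings, with ties, on any $2n$ points.

The first lemma is a standard offset symmetrization bound, in the style of Liang et al. (2015).

**Lemma 1.** Let $\mathcal F$ be a class of functions bounded in absolute value by $b$, with at most $e^D$ restrictions to any $2n$ points, where $D\ge1$. Fix $0<\lambda\le1/b$. With probability at least $0.99$, every $f\in\mathcal F$ satisfies
$$|(\mathbb E-\hat{\mathbb E})f|\le\lambda\,\mathbb Ef^2+\frac{35D}{\lambda n}.$$

**Proof of Lemma 1.** For any $t>0$, let $\Xi=\sup_f nt[(\mathbb E-\hat{\mathbb E})f-t(\mathbb E+\hat{\mathbb E})f^2]$. Write $f_i$ and $f_i'$ for the values of $f$ on the sample and on an independent copy. Jensen's inequality, followed by swapping the copies according to random signs $\omega_i$, gives
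$$\mathbb Ee^\Xi\le\mathbb E\sup_f\exp\sum_i\Big(t\omega_i(f_i'-f_i)-t^2(f_i'^2+f_i^2)\Big)\le e^D.$$
The last step sums over restrictions and uses $\cosh(t(x-y))\le e^{t^2(x^2+y^2)}$. By Markov's inequality, except with probability $e^{-6}$,
$$(\mathbb E-\hat{\mathbb E})f\le t(\mathbb E+\hat{\mathbb E})f^2+7D/(tn)\quad\text{for all }f.$$
Applied to the functions $-f^2$ with $t=1/(2b^2)$, this gives $\hat{\mathbb E}f^2\le3\mathbb Ef^2+28b^2D/n$. Apply it also to $f$ and to $-f$ with $t=\lambda/4$, and substitute. ∎

All our lower bounds use *sheared SEMs*. In these, $q=0$, $Z=(Z_0,Z')$, the label $Y=\mathsf{sgn}Z_0$ is a uniform sign, and
$$X=(Z_0+\theta\cdot W,\ Z',\ W).\tag{5}$$
For any $A$, this equals $S(Z,AZ+W)$ for an invertible $S$. Shifting $Z_{\mathsf{spu}}$ by $\Delta$ replaces $W$ with $W+\Delta$. Lower bounds for $q=0$ extend to $q>0$, since a learner can add label noise itself. In Sections A.2 and A.3, $Z'$ is an independent vector of $m-1$ random signs.

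**Lemma 2.** Take two sheared SEMs with this $Z'$ and with shears $\theta\ne\tilde\theta$. For every classifier, the two values of $\mathsf{Err}_\infty$ sum to at least $1$. Hence a classifier with $\mathsf{Err}_\infty<1/2$ determines $\theta$.

**Proof of Lemma 2.** Couple the SEMs so that $Z'$ is shared and $Z_0,\tilde Z_0$ have opposite signs. Choose $w$ with $(\theta-\tilde\theta)\cdot w=\tilde Z_0-Z_0$. Shifting the noise to $w$ in both SEMs produces the same input with opposite labels. ∎

### A.2 Proof of Theorem 1: continuous spurious noise

**Sufficiency.** *Every feasible $v$ has $s=0$ almost surely.* Write $v\cdot X=u'\cdot Z+s\cdot Z_{\mathsf{spu}}$. Feasibility gives a forest on the sample indices with $d$ edges, each joining two equal scores.

Fix a forest with $d$ edges. Let $D_Z\in\mathbb R^{d\times m}$ and $D_{\mathsf{spu}}\in\mathbb R^{d\times o}$ contain the feature differences along its edges. The ties say that $D_Zu'+D_{\mathsf{spu}}s=0$. The edge–vertex incidence matrix of a forest has full row rank, so $D_{\mathsf{spu}}$ has a density given $Z_1,\dots,Z_n$. The column space of $D_Z$ has codimension at least $o$. Almost surely, the columns of $D_{\mathsf{spu}}$ are linearly independent modulo that space, which forces $s=0$. There are finitely many forests, so the claim follows.

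*The vector $v^*$ is feasible with probability at least $0.96$.* Let $\tau$ be $n$ minus the number of distinct $T_i^*$. Let $\tau'$ count the indices whose value is repeated, so that $\tau'\le2\tau$. If $p$ is the mass function of $T^*$, Markov's inequality gives $\mathbb P(p(T^*)\ge e^{-H-1})\ge1/(H+1)$. Therefore
$$2\mathbb E\tau\ge\mathbb E\tau'\ge\frac n{H+1}\Big(1-\exp\big(-(n-1)e^{-H-1}\big)\Big)\ge400d.$$
Deleting an index lowers $\tau$ by one if its value is repeated, and otherwise leaves $\tau$ unchanged. The Efron–Stein inequality gives $\mathsf{Var}\,\tau\le\mathbb E\tau'\le2\mathbb E\tau$. By Chebyshev's inequality, $\mathbb P(\tau<d)\le8/\mathbb E\tau\le0.04$.

*Accuracy.* For $v$ with $s=0$, let $f_v$ be its 0–1 loss minus that of $v^*$, and let $\delta_v=\mathbb P(\mathsf{sgn}(v\cdot X)\ne Y^*)$. Then $\mathbb Ef_v^2=\delta_v$ and $\mathbb Ef_v=(1-2q)\delta_v$. When $v^*$ is feasible, every solution has $\hat{\mathbb E}f_v\le0$. Lemma 1 with $\lambda=(1-2q)/2$ yields
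$$\delta_v\le\frac{Cd\log n}{(1-2q)^2n}\le\varepsilon.$$
Since $s=0$, the OOD error equals $\delta_v$.

**Necessity.** Let $N=\lfloor e^H/2\rfloor$. In (5), take $W$ uniform on $[-1,1]^o$ and $Z_0=2Y+t_I$, with $I$ independent and uniform on $\{1,\dots,N\}$. Draw the parameters $(\theta,t_1,\dots,t_N)$ uniformly from the unit cube. Every resulting SEM belongs to the class, with $T^*=Z_0$.

Reveal the indices $I_i$ to the learner, and let $\tau$ be $n$ minus the number of distinct ones. The informative part of the sample is the $n$ linear measurements $t_{I_i}+\theta\cdot W_i$, which involve $o+n-\tau$ unknowns.

If $\tau<o$, the measurement map has a nonzero kernel vector. Its $\theta$-component is nonzero, since otherwise all its other components would vanish too. The posterior of the unknowns is uniform on the intersection of a fiber with the cube. Hence the posterior of $\theta$ almost surely has no atoms, and by Lemma 2 the conditional success probability is zero.

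Finally, $\tau<n$ and $\mathbb E\tau\le n^2/(2N)$. If $n\le\max\{o,\sqrt{oN}\}$, then $\mathbb P(\tau\ge o)\le1/2$, so the learner does not succeed. ∎

### A.3 Proof of Theorem 2: general spurious noise

Let $\mathcal H$ be the set of functions $h:\mathbb R\to[0,L]$ that are nonzero at no more than $K$ points. Put $\Omega(h)=K^{-1}\sum_t(e^{h(t)}-1)$. Maximizing separately at each $t$ gives
$$G(T):=L-\mathsf H_K(T)=\max_{h\in\mathcal H}\{\mathbb Eh(T)-\Omega(h)\},$$
with maximizer $h_T=\max\{\log(Kp),0\}$. In particular,
$$0\le G(T)\le\max h_T\le L,\qquad G(T^*)\ge L-H-1\ge2.\tag{6}$$
We write $G(v)$ and $\hat G(v)$ for the population and empirical values at $v\cdot X$.

**Lemma 3.** Let $U,B$ be independent real random variables, and suppose every atom of $B$ has mass at most $1-\kappa$. For $h\in\mathcal H$, put $F=h_U(U)-h(U+B)$ and $\Gamma=\mathbb EF-\Omega(h_U)+\Omega(h)$. Then
$$\Gamma\ge\frac{\mathbb EF^2}{2L}\qquad\text{and}\qquad\Gamma\ge\frac{\kappa(\max h_U)^2}{8LK^2}.$$
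In particular, $G(U)\ge G(U+B)$.

**Proof of Lemma 3.** Let $p$ give the atom masses of $U$, and put $\tilde p=e^{h_U}/K=\max\{p,1/K\}$. Condition on $B=b$ and let $\delta(t)=h(t+b)-h_U(t)$. This function has finite support, and $\delta\ge0$ wherever $\tilde p\ne p$. The conditional value of $\Gamma$ is therefore
$$\sum_t\big[\tilde p(e^\delta-1)-p\delta\big]\ \ge\ \sum_t\tilde p(e^\delta-1-\delta)\ \ge\ \frac1{2L}\sum_t\tilde p\,\delta^2.$$
The last step uses $|\delta|\le L$, $L\ge2$, and $e^x-1-x\ge x^2/(2+|x|)$. Since $\tilde p\ge p$, the first claim follows.

For the second claim, use $\tilde p\ge1/K$. Let $B'$ be an independent copy of $B$, and let $\|\cdot\|$ be the $\ell^2$ norm for counting measure. Then
$$\Gamma\ge\frac{\mathbb E\|h-h_U(\cdot-B)\|^2}{2LK}\ge\frac{\mathbb E\|h_U(\cdot-B)-h_U(\cdot-B')\|^2}{8LK}.$$
With probability at least $\kappa$, $B\ne B'$. In that case, start at a maximum of $h_U$ and move in steps of $B-B'$. The function reaches zero within $K$ steps. By Cauchy–Schwarz, the squared increments sum to at least $(\max h_U)^2/K$. ∎

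**Lemma 4.** Suppose $n\ge K$. Put $\alpha=CL^2(d+K)\log n/n$ and $\beta=C(d+n^{1/3})\log n/n$. With probability at least $0.98$, the following hold for all $v_1,v_2$.

(a) If $h_1,h_2\in\mathcal H$ and $F=h_1(v_1\cdot X)-h_2(v_2\cdot X)$, then $|(\mathbb E-\hat{\mathbb E})F|\le\mathbb EF^2/(8L^2)+\alpha$.

(b) If $g_1,g_2:\mathbb R\to[-1,1]$ are nondecreasing, $f_j=g_j(v_j\cdot X)$, and $F=(Y-f_1)^2-(Y-f_2)^2$, then $|(\mathbb E-\hat{\mathbb E})F|\le\frac14\mathbb E(f_1-f_2)^2+\beta$.

**Proof of Lemma 4.** (a) Round each $h_j$ down to a multiple of $1/n$. This changes $F$ by at most $1/n$. A rounded function is specified on $2n$ points by an ordering and at most $K$ pairs of a point and a value. Apply Lemma 1 with $D=C(d+K)\log n$ and $\lambda=1/(16L^2)$, and undo the rounding.

(b) Let $J=\lceil n^{1/3}\rceil$. First suppose that the $g_j$ take values in $J^{-1}\mathbb Z$. Each is then specified by $2J$ cut positions in an ordering, so we may take $D=C(d+J)\log n$. Since $|F|\le4$ and $|F|\le4|f_1-f_2|$, Lemma 1 with $\lambda=1/64$ gives the claim.

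For general $g_j$, apply this bound to $g_j^\omega=\lfloor Jg_j+\omega\rfloor/J$ and average over $\omega$ uniform on $[0,1)$. The rounding is unbiased and has size at most $1/J$. After averaging, each square changes pointwise by $O(J^{-2})$, which is absorbed in $\beta$. ∎

**Sufficiency.** Since $K\le C\sqrt M$, there is $n_0=\tilde O(dM+M^{3/2})$ such that $n\ge n_0$ implies $n\ge K$ and
$$\alpha+\beta/\nu<\frac{\kappa}{16LK^2}.\tag{7}$$
Work on the event of Lemma 4. Taking $h_2=0$ in (a) shows that $|\hat G(v)-G(v)|\le1/8+\alpha\le1/4$ for all $v$.

Let $(v,g)$ solve (2), and put $f=g(v\cdot X)$ and $f^*=(1-2q)Y^*=\mathbb E[Y\mid X]$. Apply (b) to $f$ and $f^*$, for which $\mathbb EF=\mathbb E(f-f^*)^2$. Comparing the objective at $v$ and at $v^*$ gives
$$\tfrac34\mathbb E(f-f^*)^2-\beta\ \le\ \hat R(v)-\hat R(v^*)\ \le\ \nu\big(\hat G(v)-\hat G(v^*)\big).$$
This has two consequences.

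- We have $\mathbb E(f-f^*)^2\le\frac43(\nu L+\beta)\le\eta$. A sign disagreement forces $|f-f^*|\ge1-2q$, so $\mathbb P(\mathsf{sgn}f\ne Y^*)\le\varepsilon$.
- We have $\hat G(v)\ge\hat G(v^*)-\beta/\nu$. By (6) and (7), $G(v)\ge1$.

It remains to prove $s=0$. Suppose otherwise, and set $U=u\cdot Z$ and $B=s\cdot W$. Lemma 3 and (6) give $\max h_U\ge G(U)\ge G(v)\ge1$. Let $h$ attain $\hat G(v)$, and define $F$ and $\Gamma$ as in Lemma 3. By (a) and both parts of Lemma 3,
$$\hat G(v^+)-\hat G(v)\ge\Gamma-(\mathbb E-\hat{\mathbb E})F\ge\frac\Gamma2-\alpha\ge\frac\kappa{16LK^2}-\alpha.$$

Next define $\bar g(t)=\mathbb Eg(t+B)$, which is nondecreasing. Since $B$ is independent of $(U,Y)$,
$$\mathbb E(Y-g(U+B))^2-\mathbb E(Y-\bar g(U))^2=\mathbb E(g(U+B)-\bar g(U))^2.$$
Thus (b) gives $\hat R(v^+)\le\hat R(v)+\beta$. By (7), the objective is strictly smaller at $v^+$ than at $v$, a contradiction. ∎

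The lower bound needs noise that is non-degenerate and yet has exponentially many small integer-valued projections.

**Lemma 5.** There is an absolute $\kappa_0\in(0,1/2]$ with the following property. For every $o$, there are a symmetric, finitely supported $W_0\in\mathbb R^o$ satisfying Assumption 3 with $\kappa_0$, and a set $\Theta\subset\mathbb R^o$ with $|\Theta|\ge16^{\lceil o/2\rceil}$. For each $\theta\in\Theta$, $\theta\cdot W_0$ is always an integer in $[-255,255]$.

**Proof of Lemma 5.** Put $\ell=\lceil o/2\rceil$. Let each of $2\ell$ left vertices choose eight neighbors independently and uniformly among $\ell$ right vertices. For a small absolute $c_0$ and $1\le j\le c_0\ell$, the probability that some $j$ left vertices have at most $4j$ neighbors is at most
$$\binom{2\ell}j\binom\ell{4j}\Big(\frac{4j}\ell\Big)^{8j}\le\big(C(j/\ell)^3\big)^j\le3^{-j}.$$
Fix a graph in which this happens for no such $j$. Let $\Lambda$ be its $\ell\times2\ell$ matrix of edge multiplicities.

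Every nonempty left set of size at most $c_0\ell$ sends exactly one edge to some right vertex. Hence every nonzero real vector in $\ker\Lambda$ has more than $c_0\ell$ nonzero entries. This is the distance argument for expander codes (Sipser and Spielman, 1996).

The row sums of $\Lambda$ average $16$. By the AM–GM inequality, $\Lambda x$ takes at most $(16\cdot255+1)^\ell$ values on $\{0,\dots,255\}^{2\ell}$. Some fiber therefore has at least $16^\ell$ points. Subtracting one of them gives $16^\ell$ integer kernel vectors with entries in $[-255,255]$.

The kernel has dimension $o'\le2\ell-1\le o$. Form a $2\ell\times o'$ matrix whose columns are a basis of it. To draw $W_0$, choose a uniform row, multiply it by a random sign, and append $o-o'$ independent signs. Let $\Theta$ consist of the coordinate vectors of the integer kernel vectors above, padded with zeros.

For $s\ne0$ we have $\mathbb P(s\cdot W_0\ne0)\ge c_0/2$. By symmetry, every nonzero value has mass at most $1/2$. Take $\kappa_0=c_0/2$. ∎

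**Necessity.** Let $W=W_0$ with probability $\kappa/\kappa_0$, and $W=0$ otherwise. Then Assumption 3 holds, and $\mathbb E(\theta\cdot W)^2\le C\kappa$ for $\theta\in\Theta$.

Let $V=\lfloor\sigma\xi\rfloor$, where $\xi$ is standard normal and $\sigma=ce^H\ge1$. Then $\mathsf H(V)\le\log\sigma+C\le H-\log2$. In (5), take $\theta$ uniform on $\Theta$ and $T^*=Z_0=(b+1)Y+V_b$, where $V_b$ is $V$ clipped to $[-b,b]$. This SEM satisfies Assumptions 1–3. Choose the integer $b$ so large that clipping affects the sample with probability at most $0.01$.

Consider the unclipped experiment. Because $\theta\cdot W$ is an integer, $V+\theta\cdot W=\lfloor\sigma\xi+\theta\cdot W\rfloor$. By data processing, the KL divergence of one sample from its law at $\theta=0$ is at most $\mathbb E(\theta\cdot W)^2/(2\sigma^2)\le C\kappa e^{-2H}$. By Fano's inequality, the probability of identifying $\theta$ in the clipped experiment is at most
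$$0.01+\frac{Cn\kappa e^{-2H}+\log2}{\lceil o/2\rceil\log16}.$$
By Lemma 2, success requires this to be at least $0.9$. Hence $n\ge c\,oe^{2H}/\kappa$. ∎

### A.4 Proof of Theorem 3: entropy vs. variance vs. every efficient learner

**The family.** Put $P=k^2Q$, and define
$$\mu(x)=P^{-1}\cos^2\!\Big(\frac{\pi x}{2P}\Big)\quad\text{for integers }-P\le x<P.$$
Each residue class modulo $Q$ contains $2k^2$ of these integers, equally spaced over a full period of the squared cosine. Each class therefore has mass exactly $1/Q$, and $\mu$ is a symmetric probability law.

A member of $\mathcal P_k$ is specified by an integer $|\theta|\le P$ and a vector $\zeta\in\{-k,\dots,k\}^k$ with at least two nonzero entries. Pad $\zeta$ with zeros to length $d-2$. Draw independently two uniform signs $Y,W$, an error $e\sim\chi$, and a vector $a$ uniform on $\{-\frac{Q-1}2,\dots,\frac{Q-1}2\}^{d-2}$. Draw $V$ from $\mu$ conditioned on $V\equiv\zeta\cdot a+e\pmod Q$. Set
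$$Z_0=2PY+V,\qquad Z=(Z_0,a),\qquad X=(Z_0+\theta W,\ a,\ W),\qquad T^*=Z_0-\zeta\cdot a.$$

Since $|V|\le P$ and $|\zeta\cdot a|\le P/2$, we have $P/2\le YT^*\le7P/2$. Also $T^*\equiv e\pmod Q$. Thus $T^*$ takes at most $(2k+1)(7k^2+1)\le N:=24k^3$ values. For $k\ge3$ we have $N\le d$, and Assumptions 1–3 hold with $\kappa=1/2$.

**Entropy.** Write a solution of (3) as $v\cdot X=c_0T^*+c_1\cdot a+sW$. Since $v^*$ is feasible, this score has empirical entropy at most $\log N$. Some value therefore has empirical frequency at least $1/N$. Apply Lemma 1 with $\lambda=1$ to the indicators $\mathbf 1\{v\cdot x=t\}$. As $d\log n/n=o(1/N)$, that value has true probability at least $1/(3N)$.

If $c_1\ne0$, every atom of $c_1\cdot a$ has mass at most $1/Q$. The other two terms together take at most $2N$ values. By a union bound, every atom of $v\cdot X$ has mass at most $2N/Q<1/(3N)$. Hence $c_1=0$.

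With probability $1-o(1)$, all four values of $(Y,W)$ occur in the sample, and feasibility then forces $c_0\ne0$. So the score is a multiple of $T^*+tW$ for some $t$.

Suppose $t\ne0$. Let $x$ be an atom of $T^*$ of mass at least $1/N$. The distribution functions of $T^*-|t|$ and $T^*+|t|$ differ by at least $1/N$ at $x-|t|$. Pinsker's inequality gives
$$\mathsf H(T^*+tW)-\mathsf H(T^*)=I(T^*+tW;W)\ge\frac1{2N^2}=\Omega(k^{-6}).$$

The empirical law of $(T^*,W)$ has expected $\ell^1$ error at most $\sqrt{2N/n}=O(k^{-7.5})$. With probability $1-o(1)$, the error is at most $k^{-7}$. Two laws on $r$ points at $\ell^1$ distance $\delta\le1/2$ have entropies within $\delta\log(r/\delta)$ (Cover and Thomas, 2006, Theorem 17.3.3). Hence the empirical entropies of all functions of $(T^*,W)$ are simultaneously accurate to $O(k^{-7}\log k)$.

This is smaller than the gap, so $t=0$. Feasibility gives $c_0>0$, and therefore $\mathsf{Err}_\infty=0$.

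**Variance.** The predictor given by (4) is unchanged by invertible linear changes of the input. We may thus use the vector $\xi$ obtained by scaling each coordinate of $(Z_0,a,W)$ to unit variance. Its coordinates have mean zero and are bounded by $2$. They are uncorrelated: since $\zeta$ has two nonzero entries, $V$ is independent of each single $a_j$.

The vector $\phi_0=\mathbb E[Y\xi]$ is supported on the first coordinate. On the whole support,
$$Y\phi_0\cdot\xi=\frac{2P\,YZ_0}{\mathsf{Var}Z_0}\ge\frac25.$$

By the normal equations, the solution of (4) is a positive multiple of the solution $\phi$ of
$$(I+\Psi)\phi=\hat{\mathbb E}[Y\xi],\qquad\Psi=\hat{\mathbb E}[\xi\xi^\top]-I-\frac\gamma{1+\gamma}(\hat{\mathbb E}\xi)(\hat{\mathbb E}\xi)^\top.$$
Put $g=\hat{\mathbb E}[Y\xi]-(I+\Psi)\phi_0$. Every entry of $\Psi$ and of $g$ has second moment $O(1/n)$. By Markov's inequality, with probability at least $0.9$,
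$$\|\Psi\|_F\le Cd/\sqrt n\le\tfrac12,\qquad\|g\|\le C\sqrt{d/n},\qquad|g_d|\le C/\sqrt n.$$

Now $\phi-\phi_0=(I+\Psi)^{-1}g=g-\Psi(I+\Psi)^{-1}g$. Since $n\ge d^3$, it follows that
$$Y\phi\cdot\xi\ge\tfrac25-4\sqrt d\,\|g\|\ge\tfrac15,\qquad|\phi_d|\le|g_d|+2\|\Psi\|_F\|g\|\le C'/\sqrt n.$$
A spurious shift $\Delta$ changes the score by $\phi_d\Delta$. Thus $\mathsf{Err}_{c\sqrt n}=0$.

**Every efficient learner.** Let $\rho=C\sqrt n$, $\theta_0=\lceil2P/\rho\rceil$ and $r=2P/\theta_0\le\rho$. Since $P$ is superpolynomial, $\theta_0\le3P/\rho$ for large $k$.

Consider the following test. Choose a uniform sign $\omega$, set $\theta=\omega\theta_0$, and train the learner on $n$ samples. Draw one more sample and shift its spurious feature by $\Delta=-r\omega Y$. The resulting input is
$$(V+\omega\theta_0W,\ a,\ W-r\omega Y).$$
Report whether the learner predicts its label $Y$ incorrectly.

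This test can be run in polynomial time from $n+1$ LWE pairs, without knowing $\zeta$. Each pair supplies the first $k$ coordinates of $a$ and the residue of $V$. The other coordinates and the signs are sampled directly. Given its residue, $V$ has $2k^2$ possible values, whose probabilities can be computed with exponentially small error.

Suppose the pairs are uniform instead. Then $V_1,\dots,V_{n+1}$ are independent draws from $\mu$, independent of everything else. Reveal all $a_i$ and $W_i$, the training labels, and the product $\omega Y$ for the test point. These are jointly independent of $\omega$. Given them, predicting $Y$ is equivalent to predicting $\omega$, and the only remaining observations are $V_i+\omega\theta_0W_i$ for $i\le n+1$.

The function $\sqrt\mu$ has at most $2P$ nonzero increments, each of size at most $\pi/(2P^{3/2})$. By the triangle inequality,
$$\big\|\sqrt{\mu(\cdot+\theta_0)}-\sqrt{\mu(\cdot-\theta_0)}\big\|_2\le\sqrt2\,\pi\theta_0/P.$$
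This Hellinger distance bounds total variation, and its square is subadditive over products. The observations under the two values of $\omega$ are therefore within total variation $3\sqrt2\,\pi\sqrt{n+1}/\rho\le0.01$, for large $C$. So the test reports an error with probability at least $0.495$.

By Assumption 4, it reports an error with probability at least $0.495-o(1)$ on LWE pairs. The secret has at least two nonzero entries with probability $1-o(1)$. Hence, for all large $k$, some member of $\mathcal P_k$ has expected test error at least $0.49$. Since $|\Delta|\le\rho$, that error is at most $\mathbb E\,\mathsf{Err}_\rho(\hat f)$. ∎

**Remark on several environments.** The last argument conditions on all training labels and noise values. It is unchanged if the $n$ samples come from any number of efficiently samplable environments with different class proportions and different zero-mean noise laws on $\{-1,0,1\}$.

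### A.5 Related works

**Information bottleneck and OOD generalization.** The comparison of $v$ with $v^+$, and the strict increase of entropy under independent noise, underlie the population theorem of Ahuja et al. (2021). Lemma 3 is a quantitative version of that step which also controls its variance. Deng and Jia (2022) weaken the support overlap assumption and exhibit population failures under other spurious mechanisms.

**Finite-sample guarantees.** Chen et al. (2020) show that self-training makes spurious weights small under distributional assumptions. Aaronson et al. (2026) allow arbitrary shifts in features used by neither the target nor the learned hypothesis. Theorems 1 and 2 prove that the learned hypothesis uses no spurious feature, under an unknown linear mixing. We know of no earlier sample complexity bounds for this task in terms of entropy.

**Hardness of invariant learning.** Gu et al. (2025) prove NP-hardness of finding invariant feature sets in multi-environment regression. Zhou et al. (2026) obtain a statistical–computational gap from a black-box sparse recovery hypothesis, under which the predictive direction itself is hard to find. In Theorem 3, prediction is easy, the assumption is LWE, and the lower bound is matched by an existing algorithm.

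**Cryptographic hardness of robustness.** Tasks that are easy to learn but hard to learn robustly were constructed by Bubeck et al. (2019) and Degwekar et al. (2019). Realizable halfspaces, however, can be learned robustly in polynomial time given a separation oracle for the perturbation set (Montasser et al., 2020). Our perturbations lie along a single unknown direction.

The idea of hiding a nearly discrete direction with LWE comes from Bruna et al. (2021) and Gupte et al. (2022). Lattice reduction can find certain exactly discrete directions amid continuous noise (Zadik et al., 2021; Diakonikolas and Kane, 2021), so we make no hardness claim in the setting of Theorem 1.
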